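\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathsf{T}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\Pp}{\ensuremath{\mathbf{P}}}
\newcommand{\Op}{\ensuremath{\mathbf{O}}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\z}{\mathbf{z}}

\title{Dialogical Validity, Classical Validity,\\ and the Length of Debates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catta, Moot and Retor\'e proved that a first order formula is classically valid exactly when its proponent has a winning strategy in their dialogue game. We strengthen this theorem to a quantitative one with matching bounds. Write $\exp_k$ for the $k$-fold exponential. Suppose that a formula without equality has a tree-like sequent derivation with $n$ nodes and atomic axioms, whose cut formulas, prenex or not, have at most $k$ nested blocks of quantifiers. Then the proponent can win within $\exp_k(n)$ of his own moves, by a strategy with at most $\exp_{k+1}(2n)$ nodes. For each fixed $k$, both bounds are optimal up to a constant factor on $n$. For fixed $k\geq 1$ the same arguments show that the worst-case size of the smallest tree-like cut-free derivation is $\exp_{k+1}(\Theta(n))$. This determines the height of the tower in Gentzen's cut elimination theorem.
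\end{abstract}

\section{Introduction}

We study how long a debate must last before the proponent of a valid formula wins it. The setting is dialogical logic, which goes back to Lorenzen \cite{LL}: a formula counts as valid if whoever asserts it can overcome every sequence of objections. Catta, Moot and Retor\'e \cite{CMR} designed such a game for classical first order logic, with natural language argumentation in mind, and proved that its valid formulas are the classically valid ones. Following Herbelin \cite{Her}, they permute the inferences of a cut-free derivation until it has a ``strategic'' shape, from which a strategy can be read off. They give no bound on the resulting strategy, and a proof that uses lemmas must first undergo cut elimination.

We start from derivations with arbitrary cuts and find the cost of completeness. Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Throughout, logic is without equality, derivations are trees with atomic axioms, and size is the number of nodes. Fix $k$, and consider the formulas having a derivation of size at most $n$ whose cut formulas have at most $k$ nested quantifier blocks. We prove that the worst cases among them are as follows, where the implied constants may depend on $k$.
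\begin{center}
\begin{tabular}{l|l|l}
Quantity & Worst case & Range\\ \hline
number of moves the proponent needs & $\exp_k(\Theta(n))$ & $k\geq0$\\
size of the smallest winning strategy & $\exp_{k+1}(\Theta(n))$ & $k\geq0$\\
least height of a cut-free derivation & $\exp_k(\Theta(n))$ & $k\geq1$\\
least size of a cut-free derivation & $\exp_{k+1}(\Theta(n))$ & $k\geq1$
\end{tabular}
\end{center}

Qualitative completeness theorems are known for several other dialogue systems \cite{Fel,Cle,FKW}. By undecidability, no computable function of the formula alone bounds the debate. For the related Student--Teacher game on prenex formulas, Buss and Pudl\'ak \cite{BP} show that even the shape of a winning strategy can be arbitrarily complex. Building on Coquand \cite{Coq}, Clairambault \cite{Cla} and Aschieri \cite{Asc} bound a different quantity, the length of the interaction between two given strategies.

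The closest quantitative results concern cut elimination. Its cost is non-elementary \cite{Sta,Ore} and is governed by quantifier nesting and alternation \cite{Zha,Ger}. Buss obtains a tower of height $k+O(1)$ by way of prenex forms \cite{Bus15}, and a lower bound of height $d-O(1)$ for formulas of depth $d$ \cite{Bus12}; see also \cite{Wei}. Afshari, Hetzl and Leigh \cite{AHL} bound the Herbrand expansions of proofs with prenex cuts. Exact heights are known for reduction in the typed $\lambda$-calculus \cite{Bec}. To our knowledge, the exact height for the size of cut-free derivations had not been determined.

Section~2 recalls the game. Section~3 states the results and proves the upper bounds. Section~4 proves the lower bounds with two families of examples. The paper goes beyond \cite{CMR} and the work just mentioned in three respects:
\begin{itemize}
\item Strategies are obtained without permuting inferences. Cuts need not be prenex, and Boolean combinations of cut formulas do not raise the tower.
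\item A cut-free derivation yields debates of linear length. Yet the smallest winning strategy can be exponentially larger than the derivation, so the translation of \cite{CMR} cannot be made polynomial.
\item Our lower bound on size is one exponential higher than any bound that comes from counting the instances in a Herbrand disjunction. It is proved by exhibiting a way for the opponent to prolong the debate.
\end{itemize}

\section{Dialogical Logic}

\subsection{Language, Signed Formulas and Levels}

Formulas are built from atoms, among them $\bot$, by $\wedge,\vee,\imp,\forall,\exists$. We identify formulas that differ in the names of bound variables, and substitution avoids capture.

A \emph{signed formula} is $\T A$ or $\F A$, read ``$A$ is true'' and ``$A$ is false''. The \emph{conjugate} $\overline X$ of $X$ has the other sign. As in Smullyan \cite{Smu}, each compound signed formula has a type and \emph{components}:
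\begin{center}
\begin{tabular}{c|l|l}
Type & Signed formula & Components\\ \hline
$\alpha$ & $\T(A\wedge B)$ & $\T A$, $\T B$\\
 & $\F(A\vee B)$ & $\F A$, $\F B$\\
 & $\F(A\imp B)$ & $\T A$, $\F B$\\ \hline
$\beta$ & $\F(A\wedge B)$ & $\F A$, $\F B$\\
 & $\T(A\vee B)$ & $\T A$, $\T B$\\
 & $\T(A\imp B)$ & $\F A$, $\T B$\\ \hline
$\gamma$ & $\T\forall xA$, \ $\F\exists xA$ & $A[t/x]$ with the same sign, for every term $t$\\ \hline
$\delta$ & $\F\forall xA$, \ $\T\exists xA$ & $A[t/x]$ with the same sign, for every term $t$
\end{tabular}
\end{center}
In the last two rows we write $X(t)$ for the component of $X$ at $t$. Conjugation exchanges $\alpha$ with $\beta$ and $\gamma$ with $\delta$, and it commutes with taking components.

\begin{definition}
Take a sequence $X=X_0,X_1,\dots,X_r$ in which each $X_{i+1}$ is a component of $X_i$. List the types $\gamma$ and $\delta$ as they occur in it, and count the maximal runs of equal letters. The \emph{level} of $X$ is the largest count obtained in this way. The level of a formula $A$ is the common level of $\T A$ and $\F A$.
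\end{definition}

Level $0$ means quantifier-free. Every Boolean combination of prenex $\Sigma_k$ and $\Pi_k$ formulas has level at most $k$, and the definition also allows connectives inside a quantifier block. Substitution preserves the level, and passing to a component does not increase it.

\subsection{Attack Rules}

We use the game of \cite{CMR}. Its attacks and defences are these:
\begin{center}
\begin{tabular}{l|l|l}
Assertion & Attack & Defence\\ \hline
$A\imp B$ & assert $A$ & assert $B$\\
$A_1\wedge A_2$ & choose $i$ & assert $A_i$\\
$A_1\vee A_2$ & $?\vee$ & choose $i$ and assert $A_i$\\
$\forall xA$ & choose $t$ & assert $A[t/x]$\\
$\exists xA$ & $?\exists$ & choose $t$ and assert $A[t/x]$
\end{tabular}
\end{center}
Atoms cannot be attacked.

\subsection{Games}

\begin{definition}
In a \emph{game} for $\Phi$, the proponent \Pp\ (he) and the opponent \Op\ (she) move alternately, and \Pp\ opens by asserting $\Phi$. To \emph{reply} to a move is to attack the formula it asserts or, if the move is an attack, to defend against it. Each \Op-move replies to the immediately preceding move. Each \Pp-move after the opening replies to some earlier \Op-move. Nobody may assert $\bot$, and \Pp\ is subject to three restrictions:
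\begin{enumerate}
\item[(a)] he may assert an atom only if \Op\ has already asserted it;
\item[(b)] he may not give the same defence twice against the same attack;
\item[(c)] he must defend against an attack $?\exists$ in his very next move.
\end{enumerate}
He wins if \Op\ is to move and has no legal move.
\end{definition}

In \cite{CMR}, restriction (c) is part of the definition of a strategy, and $\bot$ is an arbitrary atom. We forbid asserting $\bot$ so that it means falsity. This makes no difference for formulas without $\bot$, and the examples of Section~4 do not contain it.

At a given point of a game we call a formula
\begin{itemize}
\item \emph{conceded} if \Op\ has asserted it;
\item \emph{challenged} if \Pp\ has asserted it and \Op\ has attacked that assertion;
\item \emph{open} if the table lists it as a defence against an attack that \Op\ has made.
\end{itemize}
Each of these properties persists as the game continues.

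\subsection{Strategies and Validity}

A \emph{strategy} is a tree of games that contains one legal move whenever it is \Pp's turn and all legal moves whenever it is \Op's turn. As in \cite{CMR}, the term chosen by \Op\ in a strategy is always the first variable that has not yet occurred in the game. A \Pp-move therefore has at most three replies, the maximum being reached by an attack on $(A\wedge B)\imp C$.

\begin{definition}
A strategy is \emph{winning} if all its maximal games are finite and won by \Pp. It is then a finite tree, by K\"onig's lemma. Its \emph{length} is the largest number of \Pp-moves in one of its games, and its \emph{size} is its number of nodes, one for each move. A formula is \emph{dialogically valid} if it has a winning strategy.
\end{definition}

A winning strategy of length $\ell$ contains at most $(3^\ell-1)/2$ moves of \Pp, and fewer moves of \Op. Its size is thus less than $3^\ell$.

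\section{Dialogical Validity is Classical Validity, with Optimal Bounds}

A \emph{sequent} is a finite set $H$ of signed formulas. It stands for $\Gamma\vdash\Delta$, where $\Gamma$ collects the formulas signed $\mathsf T$ and $\Delta$ those signed $\mathsf F$. It is an \emph{axiom} if it contains $\T\bot$, or both $\T A$ and $\F A$ for some atom $A$.

\begin{definition}
A \emph{derivation} is a finite tree of sequents whose leaves are axioms, and in which the children of each inner node $H$ arise by one of the following rules:
\begin{center}
\begin{tabular}{c|l|l}
Rule & Children & Condition\\ \hline
$\alpha$, $\gamma$ & $H\cup\{Y\}$ & $Y$ is a component of some $X\in H$ of that type\\
$\beta$ & $H\cup\{Y_1\}$, \ $H\cup\{Y_2\}$ & $Y_1,Y_2$ are the components of some $X\in H$ of type $\beta$\\
$\delta$ & $H\cup\{X(y)\}$ & $X\in H$ has type $\delta$, and $y$ is not free in $H$\\
cut & $H\cup\{\T C\}$, \ $H\cup\{\F C\}$ & $C$ is any formula
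\end{tabular}
\end{center}
The formula $X$ is \emph{principal}, the variable $y$ is the \emph{eigenvariable}, and the signed formula added at a node is its \emph{label}. A derivation of $\Phi$ has root $\{\F\Phi\}$, with label $\F\Phi$. The \emph{size} of a derivation is its number of nodes. Its \emph{height} is the largest number of nodes on a branch. It has \emph{level at most $k$} if all its cut formulas do.
\end{definition}

A derivation of height $h$ has size less than $2^h$. The calculus is sound, and it is complete without cut \cite{Smu}. It is the usual tree-like sequent calculus with atomic axioms and implicit structural rules. In particular, a derivation in the calculus GKK of \cite{CMR}, with or without a cut rule, becomes one of ours at the price of at most doubling its size and height: rename the eigenvariables apart, keep all formulas in the context, and replace each right rule for $\vee$ or $\imp$ by two $\alpha$-steps.

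\begin{theorem}\label{upper}
A formula is dialogically valid if and only if it is classically valid. More precisely, if $\Phi$ has a derivation of size $n$ and level at most $k$, then it has a winning strategy of length at most $\exp_k(n)$ and size less than $3^{\exp_k(n)}$.
\end{theorem}

The first sentence is the theorem of \cite{CMR}. We shall not assume it.

\begin{theorem}\label{lower}
For each $k\geq0$ there are an integer $d_k$ and sentences $\Phi_{k,m}$ $(m\geq1)$, with $O_k(m)$ symbols and without $\bot$, such that:
\begin{enumerate}
\item $\Phi_{k,m}$ has a derivation of level at most $k$ and height at most $\log_2m+d_k$, hence of size at most $2^{d_k}m$;
\item every winning strategy for $\Phi_{k,m}$ has length at least $\exp_k(m)$ and size at least $\exp_{k+1}(m)$;
\item if $k\geq1$, every cut-free derivation of $\Phi_{k,m}$ has height at least $\exp_k(m)$ and size at least $\exp_{k+1}(m)$;
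\item $\Phi_{0,m}$ has a cut-free derivation of size $6m+5$.
\end{enumerate}
\end{theorem}

The rest of this section proves Theorem~\ref{upper}.

\subsection{From Strategies to Derivations}

This direction follows \cite{CMR}, with the inferences counted.

\begin{proposition}\label{sound}
If $\Phi$ has a winning strategy of length $\ell$, then it has a cut-free derivation of height at most $2\ell$.
\end{proposition}

\begin{proof}
We build the derivation from the root while following the strategy. After each \Op-move, the current sequent contains $\T A$ for every conceded $A$ and $\F A$ for every challenged $A$. It also contains the component selected by each attack of \Op\ on a conjunction or a universal formula. All its free variables have occurred in the game, so the next variable chosen by \Op\ can serve as an eigenvariable. Each \Pp-move is treated in two stages, and each stage lengthens a branch by at most one node.

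In the first stage, the opening move gives the root. For a defence asserting $A$, either $\F A$ is already present or one $\alpha$- or $\gamma$-step adds it. For an attack on $B$, apply the corresponding rule to $\T B$. Each new node signed $\mathsf T$ matches a defence of \Op, unless its label is $\T\bot$ and it is an axiom. If $B$ is $A\imp C$, there is also a node labelled $\F A$.

The second stage applies when the move asserts a formula $A$, and continues at the sequent containing $\F A$. If $A$ is an atom, that sequent is an axiom by (a). If $A$ is a conjunction or a universal formula, apply $\beta$ or $\delta$. If it is an implication, add its antecedent by $\alpha$. Otherwise do nothing. Each resulting sequent matches an attack of \Op\ on $A$ or contains $\T\bot$.

So every sequent that is not an axiom is continued by a reply of \Op. Since the strategy is finite and winning, the result is a derivation.
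\end{proof}

\subsection{Instantiating a Derivation}

The next two constructions consult a fixed derivation $\pi$ of $\Phi$ again and again, without rewriting it. Each time they walk up from the root, guided by provisional beliefs about the cut formulas, until they find something new to do. The idea of holding an existential statement false until a witness appears comes from the $\varepsilon$-substitution method \cite{Ack} and from learning-based realizability \cite{AB}. What gives our bounds is that the value of an eigenvariable is never revised, even when beliefs are.

Rename eigenvariables so that distinct $\delta$-inferences of $\pi$ have distinct ones. A \emph{cut node} is a child produced by a cut, and a \emph{$\delta$-node} is a child produced by $\delta$. For each node $\nu$ other than the root and the cut nodes, fix a proper ancestor $\nu^-$ whose label is the principal formula of the inference producing $\nu$. We call $\nu^-$ the \emph{source} of $\nu$, and give siblings the same source.

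A \emph{table} $w$ is a partial function from $\delta$-nodes to terms. A node $\nu$ is \emph{ready} if $w$ is defined at every $\delta$-node on the path from the root to $\nu$, including $\nu$. Its \emph{instance} $[\nu]$ is then obtained from its label by simultaneously replacing the eigenvariable of each such $\delta$-node $\mu$ by $w(\mu)$. An eigenvariable is not free in any label earlier on its path. We therefore have the following facts, which will be used without further mention.
\begin{itemize}
\item Extending $w$ keeps a ready node ready and does not change its instance.
\item If $\nu$ is ready and has a source, $[\nu]$ is the corresponding component of $[\nu^-]$. For a $\delta$-node it is the component at $w(\nu)$.
\item The two children of a cut at a ready node have conjugate instances.
\item The instances along the path to a ready leaf form an axiom.
\end{itemize}

\subsection{Lowering the Level of Cuts}

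Fix $j\geq0$. Call a signed formula \emph{low} if its level is at most $j$, and \emph{high} if its level is $j+1$. Relative to a sequent $H$, we define when a low or high signed formula is \emph{verified} and when it is \emph{tenable}, by recursion on the number of logical symbols:
\begin{center}
\begin{tabular}{l|l|l}
$X$ & $X$ is verified if & $X$ is tenable if\\ \hline
low & $X\in H$ & $X\in H$ or $\overline X\notin H$\\
high, type $\alpha$ & both components are verified & both components are tenable\\
high, type $\beta$ & some component is verified & some component is tenable\\
high, type $\gamma$ & (never) & $\overline X$ is not verified\\
high, type $\delta$ & some component is verified & $X$ is verified
\end{tabular}
\end{center}
A verified formula stays verified when $H$ grows. A tenable formula need not stay tenable.

\begin{lemma}\label{tenable}
Let $X$ be low or high.
\begin{enumerate}
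\item At least one of $X$ and $\overline X$ is tenable.
\item If $X$ is verified, it is tenable.
\item If $X$ is high, of type $\gamma$ and tenable, then all its components are tenable.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 are immediate for low formulas and for high formulas of type $\gamma$ or $\delta$. They follow by induction for high formulas of type $\alpha$ or $\beta$.

For part 3, call $Y$ \emph{universal} if no high formula of type $\delta$ can be reached from $Y$ by zero or more steps, each passing from a formula of type $\alpha$ or $\beta$ to a component. Every component of $X$ is universal. Otherwise a sequence with $j+1$ runs, beginning with $\delta$, could be prefixed with the letter $\gamma$ of $X$, and $X$ would have level at least $j+2$.

We claim that a universal $Y$, low or high, is tenable whenever $\overline Y$ is not verified. This holds by definition if $Y$ is low, or high of type $\gamma$. If $Y$ is high of type $\alpha$, neither component of $\overline Y$ is verified, so by induction both components of $Y$ are tenable. If $Y$ is high of type $\beta$, some component of $\overline Y$ is not verified, so some component of $Y$ is tenable. High formulas of type $\delta$ are not universal, so the claim is proved.

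Since $X$ is tenable, no $\overline{X(t)}$ is verified. Hence every $X(t)$ is tenable.
\end{proof}

\begin{proposition}\label{reduce}
If $\Phi$ has a derivation $\pi$ of size $n$ and level at most $j+1$, then it has a derivation $\pi'$ of height at most $n$ and level at most $j$.
\end{proposition}

\begin{proof}
Classify the nodes of $\pi$, starting from the root. A node is \emph{virtual} if its label is high and it either is a cut node or has a virtual source. All other nodes are \emph{real}. A real node that is a cut node or has a virtual source is a \emph{border} node. The label of a border node is low.

We build $\pi'$ from the root $\{\F\Phi\}$. Each unfinished leaf $H$ carries its own table $w$, initially empty, subject to the following invariant.
\begin{quote}
(I) If $w(\nu)$ is defined, then $\nu$ is ready. Moreover $[\nu]\in H$ if $\nu^-$ is real, and $[\nu]$ is verified if $\nu^-$ is virtual.
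\end{quote}
Call a ready node $\nu$ \emph{settled} if $[\nu]\in H$, or if $\nu$ is a border node and $\overline{[\nu]}\in H$. Settled nodes stay settled as $H$ and $w$ grow, and the root is settled at the start.

Suppose that $H$ is not an axiom. We show how to extend $w$ and apply one rule to $H$, so that in each child (I) holds and a previously unsettled node is settled. Any cut we apply will be on a low formula. A branch of $\pi'$ with $h$ nodes then has at least $h$ settled nodes of $\pi$ at its end. So $h\leq n$, and the proposition follows.

Call a ready node $\nu$ \emph{good} if it is real and $[\nu]\in H$, or virtual and $[\nu]$ is tenable. The root is good. We walk up $\pi$ through good nodes. The walk cannot reach a leaf: nodes with atomic labels are real, so $H$ would be an axiom. Consider the inference at the current node.

\emph{Case 1: it is an $\alpha$-, $\beta$- or $\gamma$-inference with real source $\mu$.} Then $[\mu]\in H$. If some child has its instance in $H$, walk to that child. Otherwise the children are unsettled, since they are not border nodes. Apply the same rule to $[\mu]$ in $\pi'$, adding their instances, and stop. Each new sequent settles one of them.

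\emph{Case 2: it is a $\delta$-inference with real source $\mu$ and child $\nu$.} If $w(\nu)$ is defined, then $\nu$ is good by (I), and we walk to it. Otherwise apply $\delta$ to $[\mu]$ in $\pi'$ with a variable $y$ not free in $H$, put $w(\nu)=y$, and stop. Now $\nu$, which was not ready, is settled, and (I) holds.

\emph{Case 3: it is a cut, or its source $\mu$ is virtual.} We first find a ready child $\nu$ with tenable instance. For a cut, Lemma~\ref{tenable}(1) provides one. Otherwise $[\mu]$ is high and tenable. For types $\alpha$ and $\beta$ we use the definition, and for type $\gamma$ Lemma~\ref{tenable}(3). For type $\delta$, the formula $[\mu]$ is verified. If $w$ is undefined at the child $\nu$, let $w(\nu)$ be a term at which $[\mu]$ has a verified component. This preserves (I). Whether $w(\nu)$ is old or new, $[\nu]$ is verified, and so it is tenable by Lemma~\ref{tenable}(2).

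If $\nu$ is virtual or $[\nu]\in H$, then $\nu$ is good and we walk to it. Otherwise $\nu$ is a border node, and $[\nu]$ is low, tenable and not in $H$. Hence $\overline{[\nu]}\notin H$, and $\nu$ is unsettled. Apply in $\pi'$ the cut with labels $[\nu]$ and $\overline{[\nu]}$, and stop. Both new sequents settle $\nu$.

Since $\pi$ is finite and the walk reaches no leaf, it stops in one of these ways.
\end{proof}

\subsection{From Derivations to Strategies}

It remains to treat quantifier-free cuts. Here \Pp\ has no move that makes \Op\ take a stand on an arbitrary formula, and restrictions (a) and (c) may keep him from imitating an inference when he meets it. He therefore regards an atom as false until it is conceded, and he postpones an assertion until he knows how to carry it through.

\begin{proposition}\label{play}
If $\Phi$ has a derivation $\pi$ of size $n$ with only quantifier-free cuts, then it has a winning strategy of length at most $n$. The bound holds even if \Op\ may choose arbitrary terms.
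\end{proposition}

\begin{proof}
The root of $\pi$ is a \emph{main} node, and so is every node whose source is main. The other nodes are \emph{auxiliary}. They stem from cuts, so their labels are quantifier-free. During the game \Pp\ keeps a table $w$, initially empty, subject to the following invariant.
\begin{quote}
(J) If $w(\nu)$ is defined, then $\nu$ is ready, and $[\nu]$ is either $\T A$ with $A$ conceded or $\F A$ with $A$ open.
\end{quote}
In this proof, a ready main node is \emph{settled} if its instance is $\T A$ with $A$ conceded, or $\F A$ with $A$ challenged. Settled nodes stay settled. We describe a way of playing in which \Pp\ always has a legal move and every \Op-move settles a new node. This suffices. Some node of $\pi$ is labelled $\T\bot$ or $\F A$ with $A$ atomic, and such a node is never settled. So \Op\ moves at most $n-1$ times, and \Pp\ wins with at most $n$ moves.

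\medskip\noindent\emph{Playing out a node.}
Let $\nu$ be a ready main node with $[\nu]=\F A$. It is \emph{offered} if one of the following holds:
\begin{enumerate}
\item[(o1)] $\nu$ is the root and the game has not begun;
\item[(o2)] $A$ is open;
\item[(o3)] $[\nu^-]=\T(A\imp B)$, where $A\imp B$ is conceded and $B$ is not.
\end{enumerate}
These give \Pp\ an occasion to assert $A$: as the opening, as a defence, or as an attack. The node $\nu$ is \emph{accessible} if $A$ is challenged, or $\nu$ is offered, or $[\nu^-]$ has the form $\F\exists xB$ and $\nu^-$ is accessible.

Suppose that $\nu$ is accessible, that $A$ is not challenged, and that $A$ is either a conceded atom or a compound formula that is not existential. If $\nu$ is not offered, its source is accessible and has an existential formula as its instance. That formula is not challenged, since otherwise $A$ would be open. Repeating this argument gives nodes $\nu_0,\dots,\nu_r=\nu$ with instances $\F A_0,\dots,\F A_r$ such that $\nu_0$ is offered, no $A_i$ is challenged, and for $i<r$ the formula $A_i$ is existential and $\nu_i=\nu_{i+1}^-$.

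To \emph{play out} $\nu$, \Pp\ asserts $A_0$ on the occasion offered. Whenever \Op\ attacks $A_i$ with $i<r$, he defends with $A_{i+1}$. The exchange ends when \Op\ attacks $A_r$, or has no move, or replies to the first move by asserting the formula $B$ of (o3).

These moves are legal. Only $A_r$ can be atomic, and then it is conceded, so (a) holds. A formula asserted in an earlier defence was attacked at once and is challenged. The $A_i$ are distinct and were not challenged, so (b) holds. Every attack $?\exists$ is answered at once, so (c) holds, and no such attack is pending at the end. Moreover each \Op-move settles a new node: an attack on $A_i$ settles $\nu_i$, and the defence $B$ settles the sibling of $\nu_0$.

\medskip\noindent\emph{Choosing the next move.}
Suppose that it is \Pp's turn and he is not in the middle of playing out a node. Call a ready node \emph{good} if
\begin{itemize}
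\item it is auxiliary, and its instance holds under the valuation that makes exactly the conceded atoms true; or
\item it is main with instance $\T A$, and $A$ is conceded; or
\item it is main with instance $\F A$, it is accessible, and $A$ is not a conceded atom.
\end{itemize}
The root is good: before the game it is offered and nothing is conceded, and later $\Phi$ is challenged. Now \Pp\ walks up $\pi$ through good nodes. At a good node with atomic instance, the sign is $\mathsf T$ exactly when the atom is conceded, and $\bot$ is never conceded. So the walk cannot reach a leaf. Consider the inference at the current node.

\emph{Case 1: it is a cut or has an auxiliary source.} By the truth tables some child is good, and \Pp\ walks to it.

\emph{Case 2: its source $\mu$ is main, and $[\mu]=\F A$ with $A$ neither challenged nor existential.} He stops and plays out $\mu$.

\emph{Case 3: its source $\mu$ is main, and $[\mu]=\F A$ with $A$ challenged or existential.} He selects a child as follows. If $A$ is existential, the only child is accessible. If $A$ is a conjunction, he selects a child whose conjunct \Op\ has asked for, and this conjunct is open. If $A$ is a disjunction, both disjuncts are open. If $A$ is an implication, its antecedent is conceded and its consequent is open. If $A$ is universally quantified and $w$ is undefined at the child, he records there a term with which \Op\ has attacked $A$. The formula of the child is then open, as it is by (J) if $w$ was already defined.

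\emph{Case 4: its source $\mu$ is main and $[\mu]=\T A$.} Then $A$ is conceded.
\begin{itemize}
\item Let $A$ be a conjunction, a disjunction or a universally quantified formula. If the formula of some child is conceded, he selects that child. Otherwise he stops and attacks $A$ as the inference indicates. Any reply settles a child.
\item Let $A$ be existential, with child $\nu$. If $w(\nu)$ is defined, he selects $\nu$, whose formula is conceded by (J). Otherwise he stops, attacks $A$, and records the term of \Op's reply as $w(\nu)$. This settles $\nu$ and preserves (J).
\item Let $A$ be $B\imp C$. If $C$ is conceded, he selects the child with instance $\T C$. Otherwise he selects the other child, which is offered by (o3).
\end{itemize}

A child selected in Case 3 or 4 is good, unless it is accessible and its instance is $\F B$ for a conceded atom $B$. If it is good, \Pp\ walks to it. If not, he stops and plays it out.

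The walk therefore ends with a legal move, and every ensuing \Op-move settles a new node. Before the game has begun, nothing is conceded or open, and only the root is offered. The first move is thus the assertion of $\Phi$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Proposition~\ref{reduce} lowers the level by one and turns size $s$ into size less than $2^s$. After $k$ applications we have a derivation of size at most $\exp_k(n)$ with only quantifier-free cuts. Proposition~\ref{play} gives a winning strategy of length at most $\exp_k(n)$, and hence of size less than $3^{\exp_k(n)}$. Every classically valid formula has a derivation, so it is dialogically valid. The converse follows from Proposition~\ref{sound} and the soundness of the calculus.
\end{proof}

Combining the theorem with Proposition~\ref{sound} gives a cut elimination bound.

\begin{corollary}\label{hauptsatz}
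If $\Phi$ has a derivation of size $n$ and level at most $k$, then it has a cut-free derivation of height at most $2\exp_k(n)$ and size less than $4^{\exp_k(n)}\leq\exp_{k+1}(2n)$.
\end{corollary}

\section{Long Debates}

We now prove Theorem~\ref{lower}. For a formula $A$, put $A^+=A\vee(A\wedge A)$. This is equivalent to $A$, but an attack on it has two different replies.

We shall use two evident facts. A derivation keeps its height if closed terms are substituted for the free variables of its root, or if signed sentences are added to all its sequents.

\begin{lemma}\label{halving}
Let $\Theta$ be a finite set of signed sentences, and let $A_0,\dots,A_m$ be sentences, with $m\geq1$. Suppose that each sequent $\Theta\cup\{\T A_i,\F A_{i+1}\}$ has a cut-free derivation of height at most $d$. Then $\Theta\cup\{\T A_0,\F A_m\}$ has a derivation of height at most $\lceil\log_2m\rceil+d$ whose cut formulas are among the $A_i$.
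\end{lemma}

\begin{proof}
If $m>1$, cut on $A_{\lfloor m/2\rfloor}$ and apply induction to the two halves.
\end{proof}

\subsection{First Example}

For $k=0$, take a constant $a$, a unary function symbol $g$ and a unary predicate $V$, and put
\[
\Phi_{0,m}=\Bigl(V(a)\wedge\forall x\bigl(V(x)\imp V(gx)^+\bigr)\Bigr)\imp V(g^ma).
\]
The root and four $\alpha$-steps give the two hypotheses and $\F V(g^ma)$. Given $\F V(g^{i+1}a)$, instantiate the universal hypothesis at $g^ia$ and apply $\beta$. The branch with $\T V(g^{i+1}a)^+$ ends in axioms after three more nodes, and the other branch has $\F V(g^ia)$. This step uses six nodes. Repeating it $m$ times proves part 4, and Lemma~\ref{halving} with $A_i=V(g^ia)$ proves part 1.

For part 2, note that \Op\ can reply to every attack and to every compound assertion. So \Pp\ can win only by a defence that asserts an atom. All his assertions after the opening are atomic, so his only possible defence is $V(g^ma)$. By (a), this atom must first be conceded.

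Now \Op\ concedes $V(g^{i+1}a)$ only after \Pp\ has attacked $V(g^{i+1}a)^+$. She asserts that disjunction only after he has asserted $V(g^ia)$, which she must have conceded earlier. Hence in every game won by \Pp\ he attacks $m$ disjunctions, each with two replies. A winning strategy therefore has length at least $m$ and at least $2^m$ leaves.

\subsection{Second Example}

Fix $k\geq1$ and $m\geq1$, and put $N=\exp_{k-1}(m)$. The proof of Theorem~\ref{upper} reaches quantifier-free cuts with at most $\exp_k(n)$ quantifier inferences. Counting necessary instances therefore cannot give a tower of height $k+1$.

We use Statman's combinator technique \cite{Sta} to describe a tree of height $N$, and put at its leaves a contradictory set of clauses that \Op\ can defend for $2^N$ rounds. Trees of clauses were proposed as hard examples for tableaux by Cook; see \cite{APU}. In those examples the clauses grow with the height of the tree. Ours all have six literals, which lets a formula of level $1$ serve as the induction hypothesis.

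\paragraph{Terms.}
Take constants $c_0,\dots,c_k$ and a binary function symbol, written by juxtaposition and associated to the left. Some closed terms have a \emph{type}: $c_j$ has type $j$, and $st$ has type $j$ if $s$ has type $j+1$ and $t$ has type $j$. Let $\mathcal N_0=\mathbb N$, and let $\mathcal N_{j+1}$ be the set of functions from $\mathcal N_j$ to itself. A term of type $j$ has a \emph{value} in $\mathcal N_j$. Juxtaposition is application, $c_0$ is $0$, $c_1$ is the successor function, and $c_j$ is $\varphi\mapsto\varphi\circ\varphi$ for $j\geq2$. Put
\[
u_0=c_{k-1},\qquad u_{i+1}=c_ku_i,\qquad t_m=u_mc_{k-2}\cdots c_0,
\]
with $t_m=u_m$ if $k=1$. For $j\geq2$, the $i$-th iterate of $c_j$ sends $c_{j-1}$ to the $2^i$-th iterate of $c_{j-1}$. The $i$-th iterate of $c_1$ sends $c_0$ to $i$. So $t_m$ has type $0$ and value $N$.

\paragraph{Clauses.}
Add constants $a,b$, function symbols $p,q$ of arity $6$, a unary predicate $V$ and a predicate $R$ of arity $7$. For a tuple $\z=(x_1,x_2,x_3;y_1,y_2,y_3)$ put
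\[
D(\z)=\bigl(V(x_1)\wedge V(x_2)\wedge V(x_3)\bigr)\imp\bigl(V(y_1)\vee V(y_2)\vee V(y_3)\bigr).
\]
The \emph{literals} of $\z$ are the signed atoms $\F V(x_i)$ and $\T V(y_i)$. Thus $D(\z)$ says that some literal of $\z$ holds. Writing $p,q$ for $p(\z),q(\z)$, define the four \emph{children} of $\z$ by
\begin{align*}
\z^1&=(x_1,x_1,x_1;\,y_1,p,q), & \z^3&=(x_2,x_3,p;\,y_2,y_3,q),\\
\z^2&=(x_1,p,q;\,y_1,y_1,y_1), & \z^4&=(x_2,x_3,q;\,y_2,y_3,p).
\end{align*}
If $D(\z)$ is false, each $D(\z^e)$ excludes a different one of the four valuations of $V(p),V(q)$. Hence
\begin{equation}\label{step}
D(\z^1)\wedge D(\z^2)\wedge D(\z^3)\wedge D(\z^4)\quad\text{implies}\quad D(\z).
\end{equation}

\paragraph{The formula.}
Let $\z_0=(a,a,a;b,b,b)$. For $2\leq j\leq k$, let $\mathbf v$ be the list of variables $v_{j-3}\cdots v_0$, which is empty for $j=2$. Put
\begin{align*}
L&=\forall\z\,\bigl(R(c_0,\z)\imp D(\z)^+\bigr),\\
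K_1&=\forall x\,\forall\z\,\bigl(R(c_1x,\z)\imp \textstyle\bigwedge_{e=1}^4R(x,\z^e)\bigr),\\
K_j&=\forall f\,\forall x\,\forall\mathbf v\,\forall\z\,\bigl(R(c_jfx\,\mathbf v,\z)\imp R(f(fx)\,\mathbf v,\z)\bigr)\qquad(2\leq j\leq k),\\
K&=K_1\wedge\dots\wedge K_k\wedge R(t_m,\z_0),\\
\Phi_{k,m}&=(L\wedge K)\imp D(\z_0).
\end{align*}

\begin{lemma}\label{short}
$\Phi_{k,m}$ has a derivation of level at most $k$ and height at most $\log_2m+d_k$, where $d_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Define
\[
I_0(x)=\forall\z\,\bigl(R(x,\z)\imp D(\z)\bigr),\qquad
I_{j+1}(f)=\forall x\,\bigl(I_j(x)\imp I_j(fx)\bigr).
\]
The level of $I_j$ is at most $j+1$.

The hypotheses $L,K_1,\dots,K_k$ imply $I_j(c_j)$ for $0\leq j\leq k$. For $j=0$ use $L$, and for $j=1$ use $K_1$ and \eqref{step}. For $j\geq2$, assume $I_{j-1}(f)$ and $I_{j-2}(x)$. Then $I_{j-2}(f(fx))$ holds, and we need $I_{j-2}(c_jfx)$. Unfolded, $I_{j-2}(s)$ says that $I_0(s\,\mathbf v)$ holds whenever $I_i(v_i)$ holds for all $i\leq j-3$. By $K_j$, the formula $I_0(f(fx)\,\mathbf v)$ implies $I_0(c_jfx\,\mathbf v)$, which gives what we need.

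With $\Theta=\{\T L,\T K_1,\dots,\T K_k\}$, the following sequents are therefore valid:
\begin{enumerate}
\item[(i)] $\Theta\cup\{\F I_j(c_j)\}$, for $0\leq j\leq k-1$;
\item[(ii)] $\Theta\cup\{\T I_{k-1}(x),\ \F I_{k-1}(c_kx)\}$;
\item[(iii)] $\{\T I_{j+1}(f),\ \T I_j(x),\ \F I_j(fx)\}$, for $0\leq j\leq k-2$;
\item[(iv)] $\{\T I_0(x),\ \T R(x,\z_0),\ \F D(\z_0)\}$.
\end{enumerate}
They do not depend on $m$. Fix a cut-free derivation of each.

From $\F\Phi_{k,m}$, obtain $\Theta$, $\T R(t_m,\z_0)$ and $\F D(\z_0)$ by $\alpha$-steps. Then make the following cuts, each time finishing the $\mathsf F$-branch as indicated and continuing on the $\mathsf T$-branch. First cut on each $I_j(c_j)$ with $j\leq k-1$, using (i). Next cut on $I_{k-1}(u_m)$, using (ii) and Lemma~\ref{halving} with $A_i=I_{k-1}(u_i)$. Then cut on $I_j(u_mc_{k-2}\cdots c_j)$ for $j=k-2,\dots,0$, using (iii). We now have $\T I_0(t_m)$, and (iv) finishes the derivation. Only the use of Lemma~\ref{halving} has a height that depends on $m$.
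\end{proof}

This proves part 1 of Theorem~\ref{lower}. We turn to \Op's defence.

\paragraph{The tree.}
Let $\mathcal T$ be the tree of tuples with root $\z_0$ obtained by taking children $N$ times. Its leaves have \emph{rank} $0$ and its root has rank $N$. The largest entries of a child $\z^e$ are $p(\z)$ and $q(\z)$, and their positions determine $e$. So a child determines its parent and its index. Since $\z_0$ is not a child, distinct nodes of $\mathcal T$ are distinct tuples.

The \emph{inner atoms} of a node $\z$ are the atoms $V(p(\z'))$ and $V(q(\z'))$, where $\z'$ ranges over the non-leaf nodes of the subtree rooted at $\z$. If $\z$ is not a leaf, they consist of $V(p(\z))$, $V(q(\z))$ and the inner atoms of the four children, with no overlap.

\begin{lemma}\label{online}
Let $\z$ be a node of rank $i$. There is a procedure that receives fewer than $2^i$ leaves of the subtree at $\z$, one at a time and possibly with repetitions. It answers each leaf by a literal of that leaf on an inner atom of $\z$, in such a way that the following holds at the start and after every answer.
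\begin{quote}
$(*)$ For every literal $X$ of $\z$ there is a valuation of the inner atoms of $\z$ that satisfies all the answers given so far, and such that every leaf of the subtree has a literal that either is $X$ or is satisfied by the valuation.
\end{quote}
\end{lemma}

\begin{proof}
We use induction on $i$. If $i=0$, nothing is received and $(*)$ is trivial.

Let $i>0$, and write $p,q$ for $p(\z),q(\z)$. Pass each leaf to the procedure of the child whose subtree contains it, unless it would be the $2^{i-1}$-th leaf for that child. In that event, \emph{freeze} the child. Let $Y$ be its literal on $V(p)$, and fix the valuation $v$ that its own property $(*)$ provides for $Y$. Answer this leaf, and all later leaves of that child, by a literal that is $Y$ or is satisfied by $v$. Since fewer than $2^i$ leaves are received, at most one child is ever frozen.

To check $(*)$, let $X$ be a literal of $\z$. If a child is frozen, give $V(p)$ the value that satisfies $Y$. Otherwise give it any value. There are two possibilities for $X$.
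\begin{itemize}
\item $X$ is $\F V(x_1)$ or $\T V(y_1)$. Then it is a literal of both $\z^1$ and $\z^2$. Give $V(q)$ the same value as $V(p)$. This satisfies a literal of $\z^3$ and a literal of $\z^4$.
\item Otherwise $X$ is a literal of both $\z^3$ and $\z^4$. Give $V(q)$ the value opposite to that of $V(p)$. This satisfies a literal of $\z^1$ and a literal of $\z^2$.
\end{itemize}
So each child $\z^e$ has a literal $X_e$ that is $X$ or is satisfied. On the inner atoms of an unfrozen child, use its property $(*)$ for $X_e$. On those of the frozen child, use $v$. The combined valuation is as required.
\end{proof}

\paragraph{Safe formulas.}
Interpret $R$ on the set of all terms: $R(s,\z)$ holds if and only if $s$ is a closed term of type $0$ and $\z$ is a node of $\mathcal T$ whose rank is the value of $s$. Then $K$ is true in this term structure. Indeed, $R(t_m,\z_0)$ holds. If $c_1s$ has type $0$, then so has $s$, with value smaller by one, and this gives $K_1$. If an instance of $c_jfx\,\mathbf v$ has type $0$, then the same instance of $f(fx)\,\mathbf v$ has type $0$ and the same value, and this gives $K_j$.

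Run the procedure of Lemma~\ref{online} for $\z_0$. At any moment of the run, the \emph{forced} signed atoms are $\T V(a)$, $\F V(b)$, the answers given so far, and the signed $R$-atoms that hold in the term structure. By $(*)$, no atom is forced with both signs. A formula of type $\alpha$ or $\gamma$ is forced if all its components are, and a formula of type $\beta$ or $\delta$ is forced if some component is. In particular $\T K$ and $\F D(\z_0)$ are forced.

A \emph{request} is a signed formula $\T D(\z)^+$ with $\z$ a leaf of $\mathcal T$. A signed formula is \emph{safe} if it is forced, or is a request, or is one of $\F\Phi_{k,m}$, $\T(L\wedge K)$ and $\T L$, or arises from $\T L$ by instantiating some or all of its six quantifiers. Safe formulas stay safe during the run. No formula of type $\delta$ can be reached from $\F\Phi_{k,m}$ by taking components. Furthermore:
\begin{enumerate}
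\item[(S1)] No atom is safe with both signs.
\item[(S2)] All components of a safe formula of type $\alpha$ or $\gamma$ are safe.
\item[(S3)] A safe formula of type $\beta$ that is not a request has a safe component.
\item[(S4)] Once the procedure has answered the leaf $\z$, both components of $\T D(\z)^+$ are safe.
\end{enumerate}
The first two are clear from the definitions. In (S3), a formula that is not forced must be $\T(R(c_0,\z)\imp D(\z)^+)$. Its second component is a request if $\z$ is a leaf, and its first component is forced otherwise. In (S4), the answer is a literal of $\z$, so it forces $\T D(\z)$ and hence $\T(D(\z)\wedge D(\z))$.

\begin{proof}[Proof of parts 2 and 3 of Theorem~\ref{lower} for $k\geq1$]
Take a cut-free derivation of $\Phi_{k,m}$, and walk up from the root keeping all labels safe. By (S2) and (S3) this is possible at every inference whose principal formula is not a request. At each of the first $2^N-1$ inferences on requests, give the leaf to the procedure. By (S4) we may then go to either child.

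By (S1), no such walk reaches an axiom before it meets its $2^N$-th inference on a request. The walks therefore form a tree with $2^N$ successive binary branchings on every path. The derivation has height at least $2^N=\exp_k(m)$ and at least $2^{2^N}=\exp_{k+1}(m)$ leaves.

Now take a winning strategy. We let \Op\ maintain that $\T A$ is safe for every conceded $A$, and that $\F A$ is safe for every open $A$. She replies as follows.
\begin{itemize}
\item Suppose that \Pp\ asserts $A$ as the opening or as a defence. Then $\F A$ is safe. By (a) and (S1), $A$ is not atomic. She attacks it, choosing a safe component if $A$ is a conjunction.
\item Suppose that he attacks $A\imp B$. If $\T B$ is safe, she defends. Otherwise $\F A$ is safe by (S3), and she attacks $A$ as in the previous case.
\item Suppose that he attacks a request. On each of the first $2^N-1$ such occasions she gives the leaf to the procedure, after which either of her two replies is safe.
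\item Every other attack has a safe defence, by (S2) and (S3).
\end{itemize}
So \Pp\ cannot win before he has attacked requests $2^N$ times, and at each of these attacks the strategy contains both replies. Its length is at least $\exp_k(m)$ and its size is at least $\exp_{k+1}(m)$.
\end{proof}

This completes the proof of Theorem~\ref{lower}. Taking $m=\lfloor n/2^{d_k}\rfloor$ and using Theorem~\ref{upper} and Corollary~\ref{hauptsatz}, we obtain the four rows of the table in the introduction.

\section{Conclusion}

The equivalence between dialogical and classical validity has a cost that can be stated exactly. A derivation with quantifier-free cuts gives debates in which the proponent makes no more moves than the derivation has nodes. In the worst case, each quantifier block in the cuts adds one exponential to this length, and writing out the strategy as a tree adds one more. In terms of height the bounds are closer still. For derivations of height at most $h\geq d_k$ and level at most $k$, our two theorems place the worst-case length between $\exp_{k+1}(h-d_k)$ and $\exp_{k+1}(h)$.

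We have not tried to optimize $d_k$. Our size measures count the nodes of trees and ignore the size of terms. It would be interesting to know the corresponding bounds when derivations and strategies may share subtrees.

\end{document}
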